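\documentclass[a4paper,11pt]{article}
\usepackage[T1]{fontenc}
\usepackage[margin=2.8cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\theoremstyle{plain}
\newtheorem{thm}{Theorem}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}
\theoremstyle{definition}
\newtheorem{defn}[thm]{Definition}
\theoremstyle{remark}
\newtheorem{rem}[thm]{Remark}

\newcommand{\col}{\operatorname{col}}
\newcommand{\A}{\mathsf{A}}
\newcommand{\E}{\mathsf{E}}

\title{Guarded Successor: A Short Proof of Decidability}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give a short, self-contained proof of Asor's theorem that the temporal
logic GS (Guarded Successor), over infinite linear time, is decidable
whenever its first-order theory of data is decidable and weakly
$\omega$-categorical. This includes atomless Boolean algebras with
constants, provided that variable-free equations can be decided. Because
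guards fix relative positions, a GS sentence is monadic: it gives each time
point one of finitely many colors, and its truth depends only on which
colors occur. One recurrence relation then determines whether a system
that sees all past and present inputs can satisfy the sentence. The proof
needs no temporal normal form, no inclusion test and no automata.
\end{abstract}

\section{Introduction}

A reactive program takes part in an unending exchange of inputs and
outputs. If the values exchanged come from an infinite domain, a decision
procedure for its specification must cope with infinite data as well as
infinite time. Asor \cite{asor} introduced the logic GS for such
specifications. His main theorem \cite[Corollary~38, with
Theorem~39]{asor} says that GS is decidable over any decidable theory that
is \emph{weakly $\omega$-categorical}, meaning that finitely many variables
and constants give only finitely many inequivalent formulas.

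The argument in \cite{asor} has three stages. A sentence is first rewritten
as a disjunction of clauses, each with one universal and one existential
part, using new output streams as flags. The universal parts are solved by
a recurrence relation. The existential parts are then handled by an
inclusion test between fixed points. We drop the first and third stages,
and let a slightly more general recurrence solve the whole sentence. This
also closes a gap, since the inclusion test is incorrect as stated
(Remark~\ref{rem:inclusion}).

Satisfiability has more than one reading in \cite{asor}. Theorem~\ref{thm:main}
decides whether some program satisfies a sentence on all inputs.
Corollaries~\ref{cor:bool} and~\ref{cor:symbols} derive the readings in
which inputs are quantified existentially, and Corollary~\ref{cor:fix}
recovers Asor's fixed-point theorem. As in his decision procedure, time is
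$\mathbb N$ and every output may read every universally quantified input.
We do not treat the variants for finite time and for trees that he
mentions.

We describe the two ideas informally first. Section~\ref{sec:ba} checks the
hypotheses for atomless Boolean algebras, and Section~\ref{sec:gs} treats GS
over an arbitrary theory that satisfies them. Proofs omitted from the text
are given in full in the appendix.

\subsection{Colors}

Let $x$ be an input, $y$ an output and $s$ the successor relation, and
consider
\[
\bigl(\exists t.\ x(t)=0\bigr)\ \leftrightarrow\
\bigl(\exists t_1,t_2.\ s(t_1,t_2)\wedge y(t_1)\neq y(t_2)\bigr).
\]
The guard makes $t_2$ a name for $t_1+1$. Color each time $t$ by two bits,
recording whether $x(t)=0$ and whether $y(t)\ne y(t+1)$. To evaluate the
sentence it suffices to know which of the four colors occur.

The same holds for every GS sentence, however its quantifiers are nested.
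Once guarded variables are replaced by their values, only unary predicates
of time remain, and such a sentence cannot tell apart two points of the
same color. This last fact is the classical reason why monadic logic is
decidable \cite{behmann}.

\subsection{Games}

Let an environment choose the inputs and a system choose the outputs. The
set $S$ of colors seen so far can only grow. At any moment, one player
would win if $S$ never grew again. That player may wait, while the other
must force a new color. So we solve the game for large $S$ first. For each
$S$ we iterate ``for every input there is an output such that\dots'',
starting from the truth value that the sentence would have if $S$ were
final.

Such games are known as Staiger--Wagner or weak Muller games, and solving
them by remembering $S$ is standard \cite{thomas}. Iteration on formulas in
infinite-state games was studied by de~Alfaro, Henzinger and Majumdar
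\cite{ahm}, and Winkler \cite{winkler} uses it for first-order
specifications on finite traces. That weak $\omega$-categoricity stops the
iteration is Asor's observation. Our contribution is to show that these
elementary tools suffice for all of GS.

We know of no proof for GS other than \cite{asor}. The nearest alternative
would be to adapt the method of Bhaskar and Praveen \cite{bp} for
constraint LTL. That route still requires removing the guards. It then
adds a finite abstraction of the data, a deterministic parity automaton, a
parity game, and a transfer of strategies back to the data. None of these
four steps occurs here.

\section{Atomless Boolean Algebras}\label{sec:ba}

Let $\mathcal B$ be an atomless Boolean algebra, with constant symbols
naming its elements. We write $\cup$, juxtaposition and $'$ for join, meet
and complement. Every term satisfies Boole's expansion
$f(x)=xf(1)\cup x'f(0)$.

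\subsection{Quantifier Elimination}

\begin{lem}\label{lem:qe}
For terms $f,g_1,\dots,g_m$, the formula
$\exists x.\ f(x)=0\wedge\bigwedge_i g_i(x)\ne0$ is equivalent in
$\mathcal B$ to
\[
f(0)f(1)=0\ \wedge\ \bigwedge_i\ f(1)'g_i(1)\cup f(0)'g_i(0)\neq0 .
\]
\end{lem}

This is the formula of \cite[Corollary~19]{asor}, obtained there by way of
Hall's marriage theorem. Quantifier elimination for $\mathcal B$ goes back
to Tarski, and systems of this shape were studied by Marriott and Odersky
\cite{mo}. Our proof writes down a solution, using the familiar device of
splitting the atoms of a finite subalgebra.

\subsection{Counting Formulas}

\begin{defn}[\cite{asor}]
A first-order theory $T$ is \emph{weakly $\omega$-categorical} if, for every
finite set of variables and constants, the formulas whose free variables
and constants lie in that set form finitely many classes under equivalence
in $T$.
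\end{defn}

\begin{cor}\label{cor:ba}
The theory of $\mathcal B$ is weakly $\omega$-categorical. It is decidable
if one can decide whether a variable-free term equals $0$.
\end{cor}

\begin{proof}
Equations can be joined into one, so a quantifier-free formula is a
disjunction of systems as in Lemma~\ref{lem:qe}. Hence quantifiers can be
eliminated effectively, without new constants. This gives the second claim.
A term in $n$ variables and constants is a join of some of their $2^n$
minterms. So every formula in them is equivalent to a Boolean combination
of the $2^n$ statements ``this minterm is $0$''.
\end{proof}

\section{GS: The Temporal Logic}\label{sec:gs}

From now on $T$ is any decidable, weakly $\omega$-categorical first-order
theory with equality. We call its formulas \emph{data formulas} and write
$\equiv$ for equivalence in $T$. We argue in an arbitrary model of $T$, with
domain $\mathcal D$. The formulas we compute do not depend on the model, so
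$T$ need not be complete.

\subsection{Time-Compatible Functions}

Fix finite tuples $x$ of \emph{input streams} and $y$ of \emph{output
streams}. In round $n=0,1,\dots$ the environment chooses a tuple $x_n$ over
$\mathcal D$, and then the system chooses a tuple $y_n$. We call
$a_n=(x_n,y_n)$ a \emph{letter} and $a_0a_1\cdots$ a \emph{run}.

\begin{defn}
A function $F$ from input sequences to output sequences is
\emph{time-compatible} (TC) if $y_n$ depends only on $x_0,\dots,x_n$. It has
\emph{bounded lookback} $k$, or is BL$[k]$, if moreover from some time on
$y_n$ is a fixed function of $a_{n-k},\dots,a_{n-1}$ and $x_n$.
\end{defn}

Thus a TC function is a strategy for the system.

\subsection{Games and Recurrence Relations}

\begin{defn}
A \emph{color game} is given by
\begin{itemize}
\item a tuple $z$ of variables, and a tuple $z^+$ of the same length with
entries among $z,x,y$;
\item a finite set $C$ of colors, and data formulas $\chi_c(z,x,y)$ for
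$c\in C$, exactly one of which holds for any values of $z,x,y$;
\item a map $\beta$ from subsets of $C$ to $\{\top,\bot\}$.
\end{itemize}
A position is a set $S\subseteq C$ together with a value of $z$. In each
round the environment chooses $x$, the system chooses $y$, and the position
$(S,z)$ becomes $(S\cup\{c\},z^+)$, where $\chi_c(z,x,y)$ holds. The system
wins an infinite play if $\beta$ is true of the eventual value of $S$.
Otherwise the environment wins.
\end{defn}

We define data formulas $W_S(z)$ by downward induction on $S$. Put
$W_S^0:=\beta(S)$ and
\begin{equation}\label{eq:rec}
W_S^{n+1}(z):=\forall x\,\exists y.\
\bigvee_{c\in S}\bigl(\chi_c\wedge W_S^n(z^+)\bigr)\ \vee\
\bigvee_{c\notin S}\bigl(\chi_c\wedge W_{S\cup\{c\}}(z^+)\bigr),
\end{equation}
and let $W_S:=W_S^N$ for the first $N$ such that $W_S^N\equiv W_S^{N+1}$.

\begin{lem}\label{lem:game}
The formulas $W_S$ exist and can be computed. From the position $(S,z)$,
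the system has a winning strategy if $W_S(z)$ holds, and the environment
has one otherwise. The system's moves need depend only on the current
position and input.
\end{lem}

\subsection{Guarded Successor and Colors}

\begin{defn}\label{def:gs}
An \emph{atom} is a data formula in which some free variables are replaced
by components of $x(\tau)$ and $y(\tau)$, each $\tau$ being a time variable
or a numeral. The remaining free data variables $u$ are \emph{parameters};
they serve as uninterpreted constants. The formulas of GS are
\[
\Phi::=\text{atom}\ \mid\ \Phi\wedge\Phi\ \mid\ \neg\Phi\ \mid\
\exists t_1,\dots,t_m.\ \gamma\wedge\Phi ,
\]
where the \emph{guard} $\gamma$ is a possibly empty conjunction of
successor relations $s(\cdot,\cdot)$ between time variables. Guarded
universal quantifiers are defined by duality. A \emph{sentence} has no free
time variables.

Guards must fix relative positions, in the following sense. If $\gamma$
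mentions only $t_1,\dots,t_m$, it must connect them to one another, and we
call $t_1$ their \emph{root}. Otherwise $\gamma$ must connect each $t_i$ to
a variable bound further out, whose root $t_i$ inherits. Variables in the
same atom or guard must have the same root.

A sentence is \emph{realizable} if there is a TC function all of whose runs
satisfy it.
\end{defn}

This is the language of \cite[Definition~33]{asor}, with its condition on
guards spelled out for nested quantifiers. The condition excludes, for
example, $\forall t_1\forall t_2.\ x(t_1)\ne y(t_2)$. Counting steps along
a connecting path gives each time variable an integer \emph{offset} from
its root.

\begin{lem}\label{lem:color}
From a GS sentence $\Phi$ one can compute a number $h\ge1$, a finite set
$C$, a map $\beta$ from subsets of $C$ to $\{\top,\bot\}$, and data formulas
that define on every run a coloring $\col:\mathbb N\to C$, such that:
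\begin{enumerate}
\item the run satisfies $\Phi$ iff $\beta(\col(\mathbb N))$ is true;
\item for each $t<h$ and $c\in C$, the statement $\col(t)=c$ is a data
formula in $u,a_0,\dots,a_{2h-1}$;
\item for $t\geq h$ that statement is
$\chi_c(u,a_0,\dots,a_{2h-1},a_{t-h},\dots,a_{t+h})$, where the data
formulas $\chi_c$ do not depend on $t$, and exactly one of them holds for
any arguments.
\end{enumerate}
\end{lem}

\subsection{Decision and Execution}

\begin{thm}\label{thm:main}
Let $T$ be decidable and weakly $\omega$-categorical. From a GS sentence
$\Phi$ one can compute a data formula $\Phi^*(u)$ such that, in every model
of $T$ and for all values of the parameters $u$, the sentence $\Phi$ is
realizable iff $\Phi^*(u)$ holds. In particular it is decidable whether
$\Phi$ is realizable for some model and some parameter values.
\end{thm}

\begin{proof}
Apply Lemma~\ref{lem:color} and put $k=2h$. Let $z$ consist of $u$, the
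first $k$ letters and the latest $k$ letters, and let $z^+$ shift the new
letter $(x,y)$ into the last block. With the $\chi_c$ and $\beta$, this is
a color game.

The first $k$ rounds of a run determine $S=\{\col(0),\dots,\col(h-1)\}$. Let
$I_S$ be the data formula saying that this set is $S$. Each round $n\ge k$
then produces the color of time $n-h$. So the rest of the run is a play from
$(S,z_0)$, where $z_0=(u,a_0,\dots,a_{k-1},a_0,\dots,a_{k-1})$, and the system
wins it iff the run satisfies $\Phi$. Put
\[
\Phi^*(u):=\forall x_0\exists y_0\cdots\forall x_{k-1}\exists y_{k-1}.\
\bigvee_{S\subseteq C}\bigl(I_S\wedge W_S(z_0)\bigr).
\]
If $\Phi^*$ is true, the system can play the first $k$ rounds so that
$W_S(z_0)$ holds. If it is false, the environment can play them so that
$W_S(z_0)$ fails. In each case that player goes on to win, by
Lemma~\ref{lem:game}. Finally, we can decide whether $\exists u.\,\Phi^*$ is
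consistent with $T$.
\end{proof}

This completes the decision procedure. The remaining statements put it in
the other forms found in \cite{asor}. The first is
\cite[Theorem~39]{asor}, which is the case of two colors.

\begin{cor}\label{cor:fix}
For a data formula $\phi(a_0,\dots,a_k)$, put $\phi_0:=\phi$ and
\[
\phi_{n+1}(a_0,\dots,a_k):=\phi(a_0,\dots,a_k)\wedge
\forall x_{k+1}\exists y_{k+1}.\ \phi_n(a_1,\dots,a_{k+1}).
\]
Then $\phi_{n+1}$ implies $\phi_n$, and the sequence reaches a computable
fixed point $\phi_\infty$. A window of $k+1$ consecutive letters satisfies
$\phi_n$ (respectively $\phi_\infty$) iff it satisfies $\phi$ and the system
can keep $\phi$ true for $n$ more rounds (respectively forever). If some TC
function makes $\phi$ true in all windows of all its runs, then some
BL$[k]$ function does.
\end{cor}

Sentences are also treated in \cite{asor} as sets of TC functions, which
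can be intersected and complemented. For a TC function $F$, let $\A\Phi$ say
that all runs of $F$ satisfy $\Phi$, and let $\E\Phi$ say that some run does.

\begin{cor}\label{cor:bool}
It is decidable whether a Boolean combination of statements $\A\Phi$ and
$\E\Phi$ holds of some TC function, for some model of $T$ and some
parameter values. In particular one can decide whether a sentence has a
satisfying run, and whether every function realizing one sentence realizes
another.
\end{cor}

The proof lets the system announce, in new outputs, the inputs that witness
each $\E\Phi$. Bloem, Schewe and Khalimov \cite{bsk} use this device to
reduce CTL$^*$ synthesis to LTL synthesis.

One may also read \cite[Definition~33]{asor} with all of its function
symbols quantified existentially, a TC symbol being applied to several
arguments.

\begin{cor}\label{cor:symbols}
Let the streams in a GS sentence be terms built from symbols for sequences
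and symbols for TC functions. It is decidable whether some interpretation
of the symbols and parameters, over some model of $T$, satisfies the
sentence.
\end{cor}

\begin{rem}\label{rem:bl}
The functions of \cite[Definition~33]{asor} are only required to be TC,
whereas \cite[Corollary~38]{asor} speaks of BL$[k]$ functions. The two agree
when output streams may be added, as they are in the normal form of
\cite{asor}. Indeed, from round $k$ on, the strategy of
Theorem~\ref{thm:main} uses only $S$, $z$ and the current input. It becomes
BL$[k]$ if $S$ and the first $k$ letters are carried along in extra outputs,
a bit being stored as the truth value of an equation between two streams.
(If $|\mathcal D|=1$ there is nothing to store.) Corollary~\ref{cor:fix} needs
no extra outputs. One cannot in general both prescribe $k$ and forbid extra
outputs: over an atomless Boolean algebra, realizability by a BL$[0]$
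function is undecidable, as we check in the appendix.
\end{rem}

\begin{rem}\label{rem:inclusion}
According to \cite[Corollary~43]{asor}, the TC models of $\phi$ are among
those of $\psi$ iff $\phi_\infty$ implies $\psi_\infty$. In a Boolean algebra
with $0\neq1$, take $k=1$ and
\[
\phi:=(y_0=1\vee y_0=x_1),\qquad \psi:=(y_0=1).
\]
Since the next input may always be $1$, both formulas have the constant
function $1$ as their only model. But $\phi_\infty\equiv\phi\wedge y_1=1$ and
$\psi_\infty\equiv\psi\wedge y_1=1$, and the values $y_0=x_1=0$, $y_1=1$
satisfy only the former. Corollary~\ref{cor:bool} decides inclusion without
this test.
\end{rem}

\section{Conclusion}

Over a decidable, weakly $\omega$-categorical theory, the decidability of GS
rests on two facts. A sentence sees only a set of colors, and a game on
such sets is solved by the recurrence~\eqref{eq:rec}. By
Corollary~\ref{cor:ba} this applies to an atomless Boolean algebra whose
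variable-free equations are decidable. The procedure then consults the
algebra only to ask whether a Boolean combination of the constants in its
input is $0$. These are the questions that \cite{asor} answers recursively
when the constants are themselves sentences.

\section*{Appendix: Proofs}

\begin{proof}[Proof of Lemma~\ref{lem:qe}]
Fix values for the variables other than $x$. By Boole's expansion, $f(x)=0$
iff $f(0)\le x\le f(1)'$. For such an $x$ we have $f(0)f(1)=0$ and
$g_i(x)\le f(1)'g_i(1)\cup f(0)'g_i(0)$, so the condition is necessary.

Conversely, assume the condition. The elements $f(0),f(1),g_i(0),g_i(1)$
generate a finite subalgebra. For each of its atoms choose an element of
$\mathcal B$ strictly between $0$ and that atom, and let $r$ be the join of
these choices. Both $r$ and $r'$ meet every nonzero element of the
subalgebra. Put $x=rf(1)'\cup r'f(0)$. Then $f(0)\le x\le f(1)'$, and
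\[
g_i(x)=xg_i(1)\cup x'g_i(0)\ \ge\
r\,f(1)'g_i(1)\ \cup\ r'f(0)'g_i(0)\ \ne\ 0.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:game}]
We use downward induction on $S$. The right side of \eqref{eq:rec} is
monotone in $W_S^n$, and $W_S^0$ is $\top$ or $\bot$. So the sequence $W_S^n$
is decreasing or increasing. Its members have free variables among $z$ and
constants among those of the $\chi_c$. By weak $\omega$-categoricity two of
them are equivalent, hence so are two consecutive ones. As $T$ is
decidable, we can find $N$.

Say that a formula \emph{favors} the system where it is true, and the
environment where it is false. Read the prefix $\forall x\exists y$ of
\eqref{eq:rec}, or the prefix $\exists x\forall y$ of its negation, as one
round. This gives:
\begin{itemize}
\item[$(*_n)$] A player favored by $W_S^{n+1}$ at $z$ can play the round so
that either its color is in $S$ and $W_S^n$ favors that player at $z^+$, or
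its color $c$ is new and $W_{S\cup\{c\}}$ favors that player at $z^+$.
\end{itemize}
In the second case the player goes on to win, by induction.

Let $P$ be the player favored by $W_S\equiv W_S^N\equiv W_S^{N+1}$ at $z$. If
the constant $W_S^0=\beta(S)$ also favors $P$, then $P$ uses $(*_N)$ in every
round. Either a new color appears or $S$ is final, and $P$ wins in both
cases. Otherwise $P$ uses $(*_n)$ with the least $n$ for which it applies.
After a round with an old color, $W_S^n$ favors $P$. Then $n>0$, and the next
round uses a smaller $n$. So a new color must appear, and again $P$ wins.
Each move was chosen from the position and, for the system, the current
input.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:color}]
Give the bound time variables distinct names. Working from the outside in,
replace each one that is not a root by $t+d$, where $t$ is its root and $d$
its offset, and replace its quantifier by the conjunct $t+d\ge0$. This
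preserves the meaning, since the guard allows the variable no other value.
Each successor relation becomes $s(t+d,t+e)$, which we replace by the truth
value of $e=d+1$. An atom that refers to a negative position is declared
false. Its value is irrelevant, since it lies under a failed test $t+d\ge0$.

The sentence is now built by $\wedge$, $\neg$ and unguarded $\exists$ from
tests and atoms with at most one time variable each. Regard them as unary
predicates $P_1,\dots,P_m$ on $\mathbb N$. Those with no time variable are
constant predicates of a dummy variable, quantified in front of the
sentence. Let $C$ be the power set of $\{1,\dots,m\}$ and put
$\col(t)=\{i:P_i(t)\}$. Let $\beta(S)$ be the truth value of the sentence
when its quantifiers range over the finite set $S$ and $P_i(c)$ means
$i\in c$. The map $\col$ is onto $\col(\mathbb N)$ and preserves the truth
value of each $P_i$. By induction it preserves the truth value of every
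subformula, which proves~(1).

Take $h\geq1$ larger than all numerals in $\Phi$ and all absolute values of
offsets. The statement $\col(t)=c$ is
$\bigwedge_{i\in c}P_i(t)\wedge\bigwedge_{i\notin c}\neg P_i(t)$. For a fixed
$t<h$, its tests can be evaluated and it mentions only positions below
$2h$. For $t\ge h$, its tests are true and it mentions only numerals below
$h$ and positions in $[t-h,t+h]$. This proves (2) and~(3).
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:fix}]
Let $z$ hold the latest $k$ letters and any parameters, and let $z^+$ shift
in the new letter. Take colors $\mathit{good}$ and $\mathit{bad}$, defined by
$\phi$ and $\neg\phi$, and let $\beta(S)$ say that $\mathit{bad}\notin S$. Then
$W_S\equiv\bot$ whenever $\mathit{bad}\in S$. For $S=\{\mathit{good}\}$ the
recurrence reads $W_S^0=\top$ and
$W_S^{n+1}(z)\equiv\forall x\exists y.\ \phi\wedge W_S^n(z^+)$. This sequence
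decreases. By induction, $W_S^n$ says that the system can keep $\phi$ true for
$n$ rounds, and $\phi_n\equiv\phi\wedge W_S^n(z^+)$. So we may take
$\phi_\infty:=\phi\wedge W_S(z^+)$, and Lemma~\ref{lem:game} gives its meaning.
The set $S$ never changes in a play won by the system, so the strategy of
that lemma is BL$[k]$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:bool}]
The operators $\A$ and $\E$ are dual, and $\A$ commutes with conjunction. So
it suffices to treat $\A\Phi_0\wedge\E\Phi_1\wedge\dots\wedge\E\Phi_m$. For
each $j\geq1$ add tuples $p_j$ of outputs and $v_j$ of parameters, both as
long as $x$, and put
\[
G_j:=\ x(0)=v_j\ \wedge\
\forall t_1,t_2.\ s(t_1,t_2)\to x(t_2)=p_j(t_1).
\]
We claim that the conjunction holds of some TC function iff
$\Psi:=\Phi_0\wedge\bigwedge_j(G_j\to\Phi_j)$ is realizable for some values of
the $v_j$. Theorem~\ref{thm:main} then applies.

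Suppose the conjunction holds of $F$, with the input sequence $f_j$
witnessing $\E\Phi_j$. Put $v_j=f_j(0)$ and extend $F$ by $p_j(t)=f_j(t+1)$.
Then $G_j$ holds only on the input $f_j$, so $\Psi$ is realized. Conversely,
given a TC function realizing $\Psi$, define $f_j$ recursively: $f_j(0)=v_j$,
and $f_j(t+1)$ is the output $p_j(t)$ produced on $f_j(0),\dots,f_j(t)$. The
run on $f_j$ satisfies $G_j$, hence $\Phi_j$. All runs satisfy $\Phi_0$, so
we obtain $F$ by dropping the $p_j$.

The two special cases are $\E\Phi$ and $\A\Phi_1\wedge\neg\A\Phi_2$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:symbols}]
We follow Ackermann's elimination of function symbols. Use no inputs, and
make every sequence-valued subterm an output stream. For each pair of
subterms $F(g_1),F(g_2)$ with the same head, let $Q(t)$ be an equation between
two new output streams. Add the following GS conditions, the last two for
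all $t$:
\begin{gather*}
Q(0)\leftrightarrow g_1(0)=g_2(0),\qquad
Q(t+1)\leftrightarrow\bigl(Q(t)\wedge g_1(t+1)=g_2(t+1)\bigr),\\
Q(t)\to F(g_1)(t)=F(g_2)(t).
\end{gather*}
Thus $Q(t)$ says that $g_1$ and $g_2$ agree up to time $t$. Any interpretation
by TC functions extends to a run satisfying these conditions. Conversely,
given such a run, let $F(w)(t)$ be the value of the stream $F(g)$ at $t$ if $w$
agrees up to $t$ with an argument $g$ of $F$ in the sentence, and a fixed
element otherwise. This is well defined and TC, and it gives every subterm
the value of its stream. Now apply Theorem~\ref{thm:main}.
\end{proof}

\begin{proof}[Proof of the last claim of Remark~\ref{rem:bl}]
This claim is not used elsewhere. It is undecidable whether a finite set of
Wang tiles tiles the plane \cite{berger}, or equivalently $\mathbb N^2$. Name
the tiles by distinct parameters, and take one input $x$ and three outputs
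$p,q,r$. Require for all $t$ that $r(t)$ is a tile, that $r(t)$ and $r(t+1)$
match horizontally if $x(t+1)=p(t)$ and vertically if $x(t+1)=q(t)$, and that
\[
x(t+1)=p(t)\wedge x(t+2)=q(t)\ \to\ q(t+1)=p(t+2).
\]
A BL$[0]$ function is eventually given by maps $p,q,r$ on $\mathcal D$. If it
realizes this sentence, then $p$ and $q$ commute, and
$(i,j)\mapsto r(p^iq^jd)$ is a tiling for any $d\in\mathcal D$. Conversely,
given a tiling, identify the infinite set $\mathcal D$ with
$\mathcal D\times\mathbb N^2$. Let $p$ and $q$ increment the two numerical
coordinates, and let $r$ return the tile at those coordinates.
\end{proof}

\end{document}
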